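# Peer Prediction with Colluding Heterogeneous Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer prediction mechanisms for heterogeneous agents assume that agents work alone once tasks are assigned. Agents who talk can copy answers, agree on invented answers, pool their signals, and fill fake accounts. We design a minimal, detail-free mechanism that withstands all of these deviations in the Dawid–Skene model. Up to ε per account, it pays a coalition no more than would a supervisor who saw which signals were acquired, and it pays honest agents in full. The guarantee covers every coalition that leaves out two reliable agents, whose identities are unknown. Each of the N accounts performs poly(1/ε)·log N tasks, in two rounds. We also show that one outsider is not enough. When all agents instead perform the same m binary tasks, there is a sharp threshold at coalitions holding ½ log m nats per task. Finally, we show that the wage we use, a sum of Kullback–Leibler divergences, is up to scale the only prior-independent wage that can be enforced when any number of agents may share a task.

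## 1 INTRODUCTION

Peer prediction pays for reports that cannot be verified by scoring them against one another. The participants in peer grading, data labeling, and content moderation differ in skill and judgment, and a designer rarely knows how. Agarwal et al. [2020] address this with a mechanism that learns clusters of agents from their reports. Its sample complexity is nearly linear in the number of agents, and it resists misreporting rules that are agreed in advance.

As they point out, the guarantee is lost if agents can coordinate on the identities of their tasks. Such agents can agree on answers without looking at the tasks. They can also let one person do the work of ten, or submit the same work under several names.

Heterogeneity makes these deviations hard to stop. A designer who must accept workers of every quality has no fixed distribution against which to check reports. Even a perfect test for copying is insufficient, because one accurate agent can imitate two weaker, independent agents exactly (Example 2.1).

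Our benchmark is a *supervisor* who sees who works on which task and pays a piece rate for each signal acquired. Copying and fake accounts earn nothing from a supervisor. We ask whether a mechanism that sees only reports can do as well.

**Our contributions:** We show that it can, in the model of Dawid and Skene [1979]. Coalitions may know the model and the assignment, acquire signals adaptively, open accounts, and make their reports arbitrary functions of all they have seen. Our mechanisms use no ground truth, no identified trusted agent, and no clustering.

1. A two-round mechanism approximately matches the supervisor against every coalition that leaves out two reliable agents. Each account performs poly(1/ε)·log N tasks (Theorem 4.1). One outsider is not enough (Proposition 5.1).
2. When everyone performs the same m tasks, one round suffices against coalitions holding less than (½ − γ) log m nats per task, for any fixed γ > 0 (Theorem 3.7). The constant ½ is optimal (Theorem 5.2). Under this assignment, resisting all coalitions with two outsiders takes exponentially many tasks in the population size.
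3. Piece rates that can be enforced on common tasks for all population sizes must be nonnegative combinations of the Kullback–Leibler divergences between the rows of an agent's confusion matrix (Theorem 5.3).

These divergences are the rates at which a sequential test gathers evidence about a label [Wald 1947]. The third result therefore also bears on the question of Agarwal et al. about coupling peer prediction with optimal inference.

### 1.1 Related Work

The Correlated Agreement (CA) mechanism [Shnayder et al. 2016] and the mutual information mechanisms [Kong and Schoenebeck 2019; Kong 2020] resist profiles in which each agent garbles her own signals. Frongillo [2026] studies garbling across tasks. These models do not let agents share signals. Gao et al. [2016] show that coordination on cheap task features undermines a broad class of mechanisms. Zhang et al. [2025] and Yu and Zhang [2026] give remedies when the designer can sample the cheap source, which ours cannot.

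Jurca and Faltings [2009] give the closest earlier guarantee. They make truthful reporting optimal for an agent who controls many identities, with homogeneous binary signals and a known prior. Han et al. [2025] find the coalition sizes that a scoring-rule mechanism resists. Zhao et al. [2024] treat colluders who do not pool observations and leave pooling to future work. Schoenebeck et al. [2021] protect individual incentives against a fraction of adversaries. On the inference side, Song et al. [2021] detect pairwise collusion, and Bara [2026] studies many reports derived from the same evidence. We know of no detail-free mechanism that bounds a coalition's revenue by the signals it acquired.

Our wage is known as a cost of information. Pomatto et al. [2023] derive sums of Kullback–Leibler divergences from axioms that include additivity and linearity under dilution. Mu et al. [2021] characterize additive monotone divergences, and Bloedel and Zhong [2020] study costs that sequential acquisition cannot reduce. Theorem 5.3 is an incentive counterpart of these results.

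Our test adapts the simultaneous diagonalization method for latent variable models [Chang 1996; Anandkumar et al. 2012]. We use the variational bound of Nguyen et al. [2010], which Schoenebeck and Yu [2021] also apply to peer prediction. McAllester and Stratos [2020] show a related log m barrier for certifying divergences from samples.

## 2 MODEL

There are ℓ agents and n ≥ 2 labels. Each task t has an independent latent label $Y_t\sim\pi$. If agent p works on t, she acquires a signal $X_{pt}\in[n]$ with
$$\Pr(X_{pt}=j\mid Y_t=y)=C^p_{yj}.$$
Signals are independent given the labels.

Fix $b>\log n$ and $0<\sigma\le1/n$. Every confusion matrix lies in the set $\mathcal C$ of row-stochastic $n\times n$ matrices with entries at least $e^{-b}$, and every $\pi_y\ge\sigma$. An agent is *reliable* if the least singular value of her matrix satisfies $\sigma_{\min}(C^p)\ge\sigma$. We assume that $\mathcal C$ contains a reliable matrix Z.

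The designer knows only n, b, and σ. Constants, including the degrees of polynomials, may depend on these. Logarithms are natural and $\|\cdot\|$ is the operator norm.

*Example 2.1.* Take a uniform binary label and an agent who is correct with probability 0.9 on either label. She opens two accounts. With probability 10/16 both report her signal, and otherwise they report a random disagreeing pair. Both are right with probability 9/16, and both are wrong with probability 1/16. This is exactly the law of two independent agents of accuracy 3/4. Against a large population, CA pays in proportion to accuracy minus ½, so her revenue rises by 25%.

### 2.1 Coalitions

Each agent has an account. An *honest* agent works on all her tasks, reports her signals, and shows them to no one.

A *coalition* S acts as one player. Before tasks are assigned, it may open any number of extra accounts. Let A be the set of its accounts, so $|A|\ge|S|$, and let N be the total number of accounts. The coalition knows π, all confusion matrices, and every assignment once it is made. It may randomize. It acquires signals $X_{pt}$ with $p\in S$ one at a time, choosing each in light of the earlier ones. It then files any reports it likes for the accounts in A. It receives no information from outsiders.

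We sometimes allow *faulty* outsiders. Their reports are arbitrary, except that they are independent of the honest agents' signals given the labels. We write $r_t$ for the vector of reports on task t.

### 2.2 Supervision

A *piece rate* is a family of functions $w_y:\mathcal C\to[0,\infty)$, where $w_y(C)$ is the price of a signal with matrix C on a task with label y. Its *wage* is $\varphi(C)=\sum_y\pi_yw_y(C)$.

Let d be the number of tasks per account, and measure all payments and costs per task. A coalition's *revenue* U is the total expected payment to A. Its *bill* is
$$W=\frac1d\,\mathbb E\sum_{(p,t)\text{ acquired}}w_{Y_t}(C^p).$$

*Definition 2.2.* A mechanism *ε-supervises* S if:

1. when all agents are honest, each $p\in S$ has expected payment at least $\varphi(C^p)-\varepsilon$; and
2. when the outsiders are honest, every strategy of S has $U\le W+\varepsilon|A|$.

A coalition that does no work thus earns at most ε per account, and a copied signal is paid once.

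Supervision also gives approximate strong equilibrium with side payments. Suppose a signal costs agent p an amount $c_p\le\min_yw_y(C^p)$, and she can work only on the tasks of her own account. Each signal then adds a nonnegative amount to the bill net of cost. Any deviation has utility at most $\sum_{p\in S}(\varphi(C^p)-c_p)+\varepsilon|A|$, and so gains at most $2\varepsilon|A|$ over honesty. If members can take on further tasks, that work is paid at no more than the same piece rate.

### 2.3 The Divergence Wage

Define
$$K_{yz}(C)=\sum_jC_{yj}\log\frac{C_{yj}}{C_{zj}},\qquad J(C)=\sum_{y\ne z}K_{yz}(C).$$
Then $K_{yz}\le b$ and $J\le\bar J:=n^2b$. Except in Section 5.3, we use the piece rate $w_y=\pi_y^{-1}\sum_zK_{yz}$, whose wage is J. Rescaling payments covers the effort cost of any agent whose rows are not all equal.

We extend $K_{yz}$ and $w_y$ additively to sets of agents. The *information* of a coalition is $L(S)=\max_{y\neq z}K_{yz}(S)$.

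## 3 THE JURY MECHANISM

In this section all accounts perform the same m tasks, which is the fixed assignment of Agarwal et al. The mechanism uses two accounts as a stand-in for the label. It tests whether a third account behaves like an independent worker given that label.

Given $\varepsilon,\gamma\in(0,1]$ and $L\ge1$, set
$$\sigma_0=\frac{\sigma^3}4,\quad c_1=\frac{4n^3}{\sigma\sigma_0^3},\quad L'=L+2+b,\quad s=\Big\lceil\frac{2n^2L'}\varepsilon\Big\rceil,\quad\alpha=\frac\gamma{2+b},\quad\delta=\frac{\varepsilon}{2\bar JN},$$
$$\tau=(1+\gamma)L'+\frac1\alpha\log\frac{4n^2}{\alpha\varepsilon},\qquad\zeta=\frac{\varepsilon}{4n^2(3bs+1+e^\tau)},\qquad\eta=\frac\zeta{2snc_1}.$$
Note that $n\eta\le\sigma_0$. We require $m\ge c_0\,s\,\eta^{-2}\log(mN/\delta)$ for a large constant $c_0$. For a suitable $c=c(n,b,\sigma,\gamma)$, this follows from
$$m\ \ge\ e^{(2+3\gamma)L}\,(2/\varepsilon)^{c}\,\log N.\tag{1}$$

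A *threshold event* on a set T of accounts has the form $\{r:\sum_{p\in T}g_p(r_p)\ge\theta\}$, for real functions $g_p$ and a real θ. The sure event Ω and the empty event are threshold events. For accounts q, q′ and an event E, define the matrix
$$G_{qq'}(E)_{ii'}=\tfrac1m\,\#\{t:\ r_{qt}=i,\ r_{q't}=i',\ r_t\in E\}.$$

Let Π be a set of accounts *under review*. For the fixed assignment, Π contains all accounts.

*Definition 3.1.* Let p, q, q′ be distinct. The pair (q, q′) *certifies* $\hat C\in\mathcal C$ for p if there is a matrix V, with all singular values in $[1,n/\sigma_0]$, such that
$$\big\|V\,G_{qq'}(E\cap\{r_p=j\})-\mathrm{diag}(\hat C_{\cdot j})\,V\,G_{qq'}(E)\big\|\le2n^2\eta/\sigma_0\tag{2}$$
for every j and every threshold event E on at most s accounts of $\Pi\setminus\{p,q,q'\}$.

Let $v_{qq'}(p)$ be the maximum of $(J(\hat C)-\varepsilon/2)_+$ over certified matrices, or 0 if there are none. The maximum exists by compactness. For a set H of accounts other than p, let $v_H(p)=\max_{q\ne q'\in H}v_{qq'}(p)$.

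A *jury* is a set of h accounts in which every pair satisfies $\sigma_{\min}(G_{qq'}(\Omega))\ge2\sigma_0$.

**ALGORITHM 1: Mechanism JURY**

```
Require: reports on m common tasks; accounts under review Π; jury size h ≥ 2
for every account p ∈ Π do
    if there is no jury that excludes p then u_p ← 0
    else u_p ← minimum of v_H(p) over all juries H that exclude p
end for
```

Taking the minimum over juries ensures that one honest jury caps the payment. Taking the maximum within a jury ensures that one honest juror protects an honest account.

### 3.1 Analysis of JURY

We first show that honest accounts are certified. We then express a coalition's bill through its posterior beliefs. Next, we show that accounts certified by honest jurors look independent under those beliefs, on all threshold events. A truncated likelihood ratio is an integral of threshold events, so we can compare the information these accounts claim with the information that was acquired.

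**Lemma 3.2.** *Let $\xi_1,\dots,\xi_m$ be independent vectors, not necessarily identically distributed, with at most N+1 coordinates in [n]. Consider the events F formed by intersecting a threshold event on at most s coordinates with at most three conditions that each fix a coordinate. With probability at least $1-\delta/(8N)$, every such F satisfies*
$$\Big|\tfrac1m\sum_t\big(\mathbf 1[\xi_t\in F]-\Pr(\xi_t\in F)\big)\Big|\le\eta.$$

*Proof.* Threshold events on s given coordinates are halfspaces in $\mathbb R^{sn}$. By Sauer's lemma, the class has at most $\mathcal S=(N+2)^s(nN+n+1)^3(m+1)^{sn+1}$ traces on m points. Symmetrization bounds the expected supremum by $2\sqrt{2\log(2\mathcal S)/m}$. The bounded difference inequality adds at most $\sqrt{\log(8N/\delta)/(2m)}$ with the stated probability. Both steps use only independence; see Devroye and Lugosi [2001, Chapters 2–3]. ∎

**Lemma 3.3.** *Draw independent signals from row y of finitely many matrices in $\mathcal C$. Let Λ be their log-likelihood ratio for y against z, and let $K=\mathbb E\Lambda$. Then $\mathrm{Var}\,\Lambda\le(2+b)K$, and for $0<a\le1/b$,*
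$$\mathbb Ee^{a\Lambda}\le\exp\big(a(1+(2+b)a)K\big).$$

*Proof.* The log-likelihood ratio λ of one signal has $|\lambda|\le b$ and $\mathbb Ee^{-\lambda}=1$. Since $\lambda-1+e^{-\lambda}\ge\lambda^2/(2+b)$ on this range, $\mathbb E\lambda^2\le(2+b)\mathbb E\lambda$. Now use $e^x\le1+x+x^2$ for $x\le1$, and independence. ∎

**Lemma 3.4.** *Suppose fewer than h accounts are dishonest, $p\in\Pi$ is honest, and at least h other agents are honest and reliable. Then $u_p\ge J(C^p)-\varepsilon/2$ with probability at least $1-\delta$.*

*Proof.* For honest reliable q and q′, the matrix $\mathbb EG_{qq'}(\Omega)=(C^q)^\top\mathrm{diag}(\pi)C^{q'}$ has least singular value at least $4\sigma_0$. By Lemma 3.2, any h such agents form a jury.

Now take any honest $q\ne p$. Condition on the labels and on the reports of all accounts except p and q. For another account q′, let
$$D(E)_{yi}=\tfrac1m\#\{t:Y_t=y,\ r_{q't}=i,\ r_t\in E\}.$$
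Lemma 3.2 gives, for all q′ and all E and j as in (2),
$$G_{qq'}(E)\approx(C^q)^\top D(E),\qquad G_{qq'}(E\cap\{r_p=j\})\approx(C^q)^\top\mathrm{diag}(C^p_{\cdot j})D(E),$$
with errors of norm at most $n\eta$. We have used Lemma 3.2 at most N times, so these conclusions hold for all q with probability at least $1-\delta$.

Every jury excluding p contains an honest q and another account q′. Since $\|D(\Omega)\|\le1$, the jury condition gives $\sigma_{\min}(C^q)\ge\sigma_0$. Hence $V=n(C^q)^{-\top}$ has singular values in $[1,n/\sigma_0]$, and it satisfies (2) with $\hat C=C^p$. ∎

We turn to a coalition S with an arbitrary strategy. Let $\mathcal I$ consist of its randomness and the signals it has acquired when it reports. Let $\mu_t(y)=\Pr(Y_t=y\mid\mathcal I)$. Let $\Lambda_t^{yz}$ be the log-likelihood ratio, for y against z, of the signals acquired on task t. For a function f of the reports of A, put
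$$Q_y(f)=\frac1{m\pi_y}\sum_t\mu_t(y)f(r_t),\qquad\Psi_{yz}=\frac1{m\pi_y}\sum_t\mu_t(y)\Lambda^{yz}_t.$$
We identify events with their indicators.

**Lemma 3.5.** *Given $\mathcal I$, the labels are independent. Moreover, $\mathbb E\sum_{y\ne z}\Psi_{yz}=W$, and every real function g of the reports of A satisfies*
$$Q_y(g)+Q_y(1)-Q_z(e^g)\le\Psi_{yz}.\tag{3}$$
*In particular, $\sum_{y\ne z}\Psi_{yz}\ge0$.*

*Proof.* Fix the coalition's randomness. A transcript occurs exactly when the signals listed in it take the listed values. The posterior is therefore a product over tasks, and
$$\frac{\mu_t(y)}{\pi_y}\,e^{-\Lambda_t^{yz}}=\frac{\mu_t(z)}{\pi_z}.$$

Whether $X_{pt}$ is acquired is determined by the randomness and the other signals. Given $Y_t$, that event is independent of $X_{pt}$. Thus, as in Wald's identity,
$$\mathbb E[\mu_t(y)\Lambda_t^{yz}]=\mathbb E\big[\mathbf 1[Y_t=y]\Lambda_t^{yz}\big]=\sum_{p\in S}\Pr\big(Y_t=y,\ X_{pt}\text{ acquired}\big)K_{yz}(C^p).$$
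Summing gives the bill.

For (3), multiply the inequality $g+1-e^{g-\Lambda}\le\Lambda$ by $\mu_t(y)/(m\pi_y)$ and sum over t. For the last claim, take $g=0$ and sum over ordered pairs. ∎

**Lemma 3.6.** *Let H be a fixed set of honest outsiders with $\sigma_{\min}(C^q)\ge\sigma_0$ for all $q\in H$. Suppose $L(S)\le L$ or $|A\cap\Pi|\le L/b$. With probability at least $1-\delta/2$,*
$$\sum_{p\in A\cap\Pi}v_H(p)\le\sum_{y\ne z}\Psi_{yz}+\varepsilon/2.$$

*Proof.* Write $D(F)=\mathrm{diag}(\pi_yQ_y(F))_y$. Apply Lemma 3.2, conditionally on $\mathcal I$, to the labels and the reports of $A\cup H$. Apply it once more, unconditionally, to the labels. We obtain
$$\|G_{qq'}(F)-(C^q)^\top D(F)C^{q'}\|\le n\eta,\qquad|Q_y(1)-1|\le2\eta/\sigma.\tag{4}$$
This holds for all distinct $q,q'\in H$ and all threshold events F on at most s accounts of A, possibly intersected with one condition $\{r_p=j\}$ for $p\in A$. Steps 1–3 are deterministic consequences of (4).

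Let $T^*=\{p\in A\cap\Pi:v_H(p)>0\}$. For each $p\in T^*$, choose a matrix $\hat C^p$ that attains $v_H(p)$, together with its pair (q, q′) and its matrix V.

*Step 1: certified matrices refer to the true label.* Let $M=V(C^q)^\top$, so that $\sigma_{\min}(M)\ge\sigma_0$. Substitute (4) into (2) and multiply on the right by $(C^{q'})^{-1}$. This gives
$$\big\|MD(E\cap\{r_p=j\})-\mathrm{diag}(\hat C^p_{\cdot j})MD(E)\big\|\le4n^2\eta/\sigma_0^2.$$
The (z, y) entry of this matrix is $M_{zy}\pi_y\big(Q_y(E\cap\{r_p=j\})-\hat C^p_{zj}Q_y(E)\big)$.

Zeroing the entries of M of magnitude less than $\sigma_0/n$ changes it by less than $\sigma_0$ in norm, and so leaves it nonsingular. Hence some permutation ρ has $|M_{\rho(y)y}|\ge\sigma_0/n$ for all y. Reorder the rows of $\hat C^p$ by ρ, which depends only on M and does not change J. Then
$$|Q_y(E\cap\{r_p=j\})-\hat C^p_{yj}Q_y(E)|\le c_1\eta\tag{5}$$
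for all y, all j, and all threshold events E on at most s accounts of $T^*\setminus\{p\}$.

*Step 2: certified accounts look independent.* For $T\subseteq T^*$ with $|T|\le s$, let $\hat P_y$ be the product of the rows $\hat C^p_{y\cdot}$ over $p\in T$. We claim that every threshold event E on T has
$$|Q_y(E)-\hat P_y(E)|\le(|T|nc_1+2/\sigma)\eta\le\zeta.\tag{6}$$
For empty T this is (4). Otherwise pick $p\in T$. The section $E^j$ of E at $r_p=j$ is a threshold event on $T\setminus\{p\}$. By (5), $Q_y(E)$ is within $nc_1\eta$ of $\sum_j\hat C^p_{yj}Q_y(E^j)$. The claim follows by induction.

*Step 3: small claims are justified.* Put $\hat K_{yz}(T)=\sum_{p\in T}K_{yz}(\hat C^p)$. Call $T\subseteq T^*$ *light* if all these numbers are at most $L'$. Each $p\in T^*$ has $J(\hat C^p)>\varepsilon/2$, so a light set has at most s members.

For a light T, let $\Lambda=\log(\hat P_y/\hat P_z)$ and $g=\min(\Lambda,\tau)$. Then $|g|\le bs$, and each set $\{g\ge\theta\}$ is a threshold event. Integrating (6) over these level sets, and using $\hat P_z(e^g)\le1$, gives
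$$Q_y(g)\ge\hat P_y(g)-3bs\zeta,\qquad Q_z(e^g)\le1+e^\tau\zeta,\qquad Q_y(1)\ge1-\zeta.$$
By Lemma 3.3 and $x_+\le e^{\alpha x}/\alpha$,
$$\hat K_{yz}(T)-\hat P_y(g)=\hat P_y\big((\Lambda-\tau)_+\big)\le\alpha^{-1}e^{\alpha((1+\gamma)L'-\tau)}=\frac\varepsilon{4n^2}.$$
Now (3) and the choice of ζ yield
$$\hat K_{yz}(T)\le\Psi_{yz}+\frac{\varepsilon}{2n^2}\quad\text{for every light }T.\tag{7}$$
If $T^*$ is light, summing (7) over pairs proves the lemma.

*Step 4: $T^*$ is light.* This is immediate if $|A\cap\Pi|\le L/b$. Otherwise $L(S)\le L$. Consider the strategy that files the same reports but first acquires all the remaining signals of S. Mark its quantities with a prime. Two more uses of Lemma 3.2 give (7) for $\Psi'$, with the same reordered matrices.

If $T^*$ is not light, add its accounts one at a time and stop just before lightness fails. Each account adds at most b to each $\hat K_{yz}$, so we obtain a light T with some $\hat K_{yz}(T)>L+2$. This forces $\Psi'_{yz}>L+1$, which we show is unlikely.

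The terms of $\Psi'_{yz}$ are independent across tasks. Put $a=1/(2(6+b)L^2)$. Convexity gives $e^{a\mu\Lambda}\le1-\mu+\mu e^{a\Lambda}$ for $\mu\in[0,1]$. By Lemma 3.3,
$$\mathbb E\exp\big(a\mu'_t(y)\Lambda'^{\,yz}_t\big)\le1+\pi_y\big(e^{a(1+(2+b)a)L}-1\big)\le e^{\pi_ya(L+1/2)}.$$
Thus $\Pr(\Psi'_{yz}>L+1)\le e^{-m\sigma a/2}\le\delta/(4n^2)$, since $\eta^{-1}\ge L$ and $c_0$ is large. A union bound finishes the proof. ∎

We can now state the guarantee of the mechanism.

**Theorem 3.7.** *Suppose (1) holds.*

1. *Under the hypotheses of Lemma 3.4, $\mathbb Eu_p\ge J(C^p)-\varepsilon$.*
2. *Let H consist of h honest reliable agents outside S, and suppose $L(S)\le L$ or $|A\cap\Pi|\le L/b$. For $p\in A\cap\Pi$, let $\bar u_p=v_H(p)$ if H is a jury, and $\bar u_p=\bar J$ otherwise. Then $u_p\le\bar u_p$. For every strategy of S, even if all other outsiders are faulty,*
$$\mathbb E\sum_{p\in A\cap\Pi}\bar u_p\le W+\varepsilon.$$

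*Proof.* Part 1 follows from Lemma 3.4, since payments are nonnegative and $\delta\bar J\le\varepsilon/2$.

For part 2, $u_p\le\bar u_p$ by definition. With probability at least $1-\delta$, H is a jury and the bound of Lemma 3.6 holds. Otherwise the sum is at most $N\bar J$. By Lemma 3.5, $\sum\Psi_{yz}$ is nonnegative with mean W. The expectation is therefore at most $W+\varepsilon/2+\delta N\bar J=W+\varepsilon$. ∎

The error in part 2 is ε in total, however many accounts are opened. The designer can choose m after accounts register. Alternatively, she can fix m and pay nothing if N is too large for (1). For fixed ε and $\log\ell=m^{o(1)}$, large m then handles every coalition that has h reliable outsiders and $L(S)\le(\frac12-\gamma)\log m$.

*Remark 3.8.* Approximate informed truthfulness is retained, without any honest agent. Suppose every agent independently applies a fixed garbling to each of her signals. Take $S=\{p\}$, and let H contain all other agents whose garbled matrices have $\sigma_{\min}\ge\sigma_0$. The proof of Lemma 3.6 applies to these matrices, and by Lemma 3.2 every jury for p lies in H except with probability δ/2. So p earns at most $J(C^p)+\varepsilon$, and at most ε if she does no work.

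## 4 SUPERVISING EVERY COALITION

A large coalition can learn the labels almost surely and imitate any number of workers. We therefore pay only a small panel of accounts for each task. The coalition may now own entire panels, so we add a second round in which one batch is shown to everyone. Any overpayment found there is charged to all accounts. A coalition large enough to own many panels bears a constant share of this charge.

Let $\varepsilon_0=\varepsilon/24$, $k=\lceil32\log(\bar J/\varepsilon_0)\rceil+1$, and $R=\lceil\bar J/\varepsilon_0\rceil$. Every call to JURY uses accuracy $\varepsilon_0$, $\gamma=1$, $L=2kb$, and the least m satisfying (1).

**ALGORITHM 2: Mechanism PANELS**

```
Round 1
    Partition the accounts uniformly at random into panels of size in [k, 2k)
    Give each panel R batches of m fresh tasks
    u_{pβ} ← payment to p from JURY on batch β, using only
              the panel's reports and jury size 2
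Round 2
    Draw a uniform account p* and a uniform batch β* of its panel Π
    Assign β* to every account outside Π
    u* ← payment to p* from JURY on β*, using all reports,
          with Π under review and jury size h
    o ← max(u_{p*β*} − u*, 0)
Pay each account p the amount (Σ_β u_{pβ} − 4R·o) / (R + 1)
```

Payments lie in $[-4\bar J,\bar J]$. Each account performs at most $d=(R+1)m=(2/\varepsilon)^{O(1)}\log N$ tasks.

**Theorem 4.1.** *Suppose $\ell\ge k$ and at least half of the agents are reliable.*

1. *Suppose f accounts are dishonest, where $f<h$ and $f\le\varepsilon_0N/(3k\bar J)$, and at least h+1 honest agents are reliable. Then every honest p has expected payment at least $J(C^p)-\varepsilon$.*
2. *Let S be any coalition whose outsiders are honest and include h reliable agents. Then every strategy of S has $U\le W+\varepsilon|A|$.*

*In particular, with h = 2, PANELS ε-supervises every coalition that leaves out two reliable agents.*

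We need one fact about the random partition.

**Lemma 4.2.** *Fix an account and a set of at least N/4 other accounts. The account's panel contains fewer than three members of that set with probability at most $\varepsilon_0/\bar J$.*

*Proof.* The account has at least $k-1\ge16$ panel mates, sampled without replacement. Hoeffding's inequality bounds the probability by $e^{-(k-1)/32}$. ∎

*Proof of Theorem 4.1.* We begin with part 2. Condition on the partition. Let $W_\beta$ be the bill for signals acquired on batch β during round 1, normalized by m. Then $W\ge\mathbb E\sum_\beta W_\beta/(R+1)$. For a given batch, signals on other batches act as private randomness. Also, each panel has at most $L/b$ accounts. Thus Theorem 3.7(2) applies to each batch, whatever the value of L(S).

Suppose first that $|A|\le N/4$. Since $N=\ell-|S|+|A|$, the number of reliable outsiders is at least
$$\ell/2-|S|=(N-|A|-|S|)/2\ge N/4.$$
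On a panel that meets A and contains two of them, the coalition expects at most $W_\beta+\varepsilon_0$ from batch β. There are at most |A| such panels. By Lemma 4.2, the remaining panels contribute at most $R\varepsilon_0|A|$ in expectation. Since $o\ge0$, we get $U\le W+2\varepsilon_0|A|$.

Now suppose $|A|>N/4$. Fix a set H of h reliable outsiders. For every batch β, define $\bar u_{p\beta}$ as in Theorem 3.7, using the panel's first-round reports and the signals that H would report on β. These variables do not depend on round 2, and $u^*\le\bar u_{p^*\beta^*}$ whenever $p^*\in A$.

Given the partition, the pair $(p^*,\beta^*)$ is uniform over NR possibilities and independent of all signals and first-round reports. Hence
$$NR\cdot\mathbb Eo\ \ge\ \mathbb E\sum_{p\in A}\sum_\beta(u_{p\beta}-\bar u_{p\beta}).$$
Since $4|A|>N$,
$$(R+1)U=\mathbb E\sum_{p\in A}\sum_\beta u_{p\beta}-4R|A|\,\mathbb Eo\ \le\ \mathbb E\sum_{p\in A}\sum_\beta\bar u_{p\beta}\ \le\ \mathbb E\sum_\beta W_\beta+R|A|\varepsilon_0.$$
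This proves part 2.

For part 1, call a panel *good* if all its accounts are honest and at least three are reliable. There are at least $N/2-3f/2\ge N/4+1$ honest reliable accounts. By Lemma 4.2, the panel of a given honest account fails to be good with probability at most
$$\varepsilon_0/\bar J+3kf/N\le2\varepsilon_0/\bar J.$$
The same bound holds for the panel of $p^*$. Theorem 3.7(1) now gives $\mathbb Eu_{p\beta}\ge J(C^p)-3\varepsilon_0$ for every honest p.

It remains to bound $\mathbb Eo$. Condition on a partition and a pair $(p^*,\beta^*)$ whose panel is good. Write $u=u_{p^*\beta^*}$ and $a=J(C^{p^*})-\varepsilon_0/2$. Then
$$o\le(u-a)+(a-u)_++(a-u^*)_+.$$
The first term has mean at most $3\varepsilon_0/2$, by Theorem 3.7(2) with $S=\{p^*\}$. Each of the others has mean at most $\delta\bar J\le\varepsilon_0/2$, by Lemma 3.4. Adding the panels that are not good gives $\mathbb Eo\le5\varepsilon_0$. An honest p therefore expects at least
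$$\frac R{R+1}\big(J(C^p)-23\varepsilon_0\big)\ge J(C^p)-\varepsilon.\qquad∎$$

Work in round 2 can also be rewarded, by running JURY on that batch with weight $1/(R+1)$. This adds at most $\varepsilon_0$ to each payment.

## 5 LIMITS OF SUPERVISION

### 5.1 The Number of Outsiders

JURY tolerates h−1 faulty accounts and needs h ≥ 2 honest outsiders. This trade-off cannot be improved.

**Proposition 5.1.** *Let $\varepsilon<J(Z)/2$ and $f\ge0$. Consider any detail-free mechanism, with any assignment and any number of rounds. Suppose that, in large populations with a reliable majority, it pays every honest p at least $J(C^p)-\varepsilon$ in expectation when at most f accounts are faulty. Then it fails to ε-supervise some coalition with max(f, 1) reliable outsiders.*

*Proof.* Give every agent the matrix Z. The coalition does no work. It draws private labels $Y'_t\sim\pi$ and simulates its members' signals from them.

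If $f\ge1$, the reports have the same law as when the members are honest and the f outsiders are faulty accounts that invented their labels. If $f=0$, they have the same law as when everyone is honest and the single outsider has all rows equal to $\pi^\top Z$. In either case $U\ge|S|(J(Z)-\varepsilon)>\varepsilon|A|$, while $W=0$. ∎

### 5.2 The Number of Tasks under Fixed Assignment

Let $L^-(S)=\max_y\min_{z\ne y}K_{yz}(S)$. For binary signals $L^-(S)=L(S)$, so the next result matches Theorem 3.7.

**Theorem 5.2.** *Fix $\gamma\in(0,1]$, a number h of honest outsiders, and a bound on the absolute value of payments. There is an $\varepsilon>0$ such that, for every sufficiently large coalition S of reliable agents, no fixed-assignment mechanism with*
$$(\tfrac12+\gamma)\log m\le L^-(S)$$
*ε-supervises S. This holds even if the mechanism knows π and all confusion matrices.*

*Proof.* A mechanism for m tasks gives one for any larger number of tasks: run it on a uniformly random m-subset, chosen after reports are filed. We may therefore take m as large as the hypothesis allows. A reliable agent has $\sigma^2\le K_{yz}\le b$ for $y\ne z$, by Pinsker's inequality. Hence $\log m=\Theta(|S|)$.

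Let y attain $L^-(S)$. Choose $S_0\subset S$ of size $g=\lfloor\gamma\log m/(8b)\rfloor$, and let $S_1=S\setminus S_0$. On each task, $S_1$ works and reports honestly. If its log-likelihood ratio for y against every other label is at least $\frac{1+\gamma}2\log m$, each $p\in S_0$ skips the task and reports an independent draw from $C^p_{y\cdot}$. Otherwise $S_0$ works honestly.

We have $K_{yz}(S_1)\ge(\frac12+\frac{7\gamma}8)\log m$ for all $z\neq y$. By Lemma 3.3 and Chebyshev's inequality, a task with label y is skipped with probability $1-o(1)$. The bill therefore falls by at least $(1-o(1))g\sigma^2=\Omega(|S|)$.

Condition on signals of $S_1$ that trigger a skip. The posterior probability that the label is not y is some $\lambda\le\sigma^{-1}m^{-(1+\gamma)/2}$. The reports of $S_0$ and the outsiders have law $(1-\lambda)P+\lambda P'$ under honesty and $(1-\lambda)P+\lambda P''$ under the deviation. Here P is their honest law given y, and $P'$ and $P''$ are probability distributions.

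Every atom of P is at least $e^{-b(g+h)}$. So the $\chi^2$ divergence between the two laws, and hence their Kullback–Leibler divergence, is at most
$$4\lambda^2e^{b(g+h)}=O(m^{-1-7\gamma/8}).$$
Sum over tasks and apply Pinsker's inequality. The full report arrays are within total variation distance $O(m^{-\gamma/3})$, so revenue falls by $o(1)$. For small ε this contradicts Definition 2.2. ∎

### 5.3 The Wage

Fix π and h ≥ 2. Call a piece rate *enforceable* if there are fixed-assignment mechanisms $\mathcal M_m$, which may know π but not the confusion matrices, with the following property. For every population consisting of a coalition S and h reliable outsiders, and every $\varepsilon>0$, the mechanism $\mathcal M_m$ ε-supervises S for all large m. Theorem 3.7, with $L\to\infty$ and $\varepsilon\to0$ slowly, shows that our piece rate is enforceable.

**Theorem 5.3.** *Every enforceable piece rate has the form $w_y=\sum_{z\ne y}\beta_{yz}K_{yz}$ with $\beta_{yz}\ge0$. A function of the confusion matrix is the wage of an enforceable piece rate for every prior if and only if it is a nonnegative multiple of J.*

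No continuity is assumed. The proof rests on a deviation that cannot be detected from any number of tasks.

**Lemma 5.4.** *Let w be enforceable, and let $\mathcal A,\mathcal B$ be nonempty finite lists of matrices in $\mathcal C$. If $K_{yz}(\mathcal A)>K_{yz}(\mathcal B)$ for all $z\ne y$, then $w_y(\mathcal A)\ge w_y(\mathcal B)$.*

*Proof.* Fix $\xi\in(0,1/4)$ and let ν be large. The coalition consists of ν copies of $\mathcal A$, ν copies of $\mathcal B$, and O(ν) agents with matrix Z. Let $P_z$ be the joint law, given label z, of the signals of the copies of $\mathcal B$. We give two procedures whose output has law exactly $P_z$ for every z.

Procedure I acquires those signals and outputs them.

For procedure II, choose $\kappa_z$ strictly between $K_{yz}(\mathcal B)$ and $K_{yz}(\mathcal A)$, and let
$$E=\{r:\ P_y(r)\le e^{\nu\kappa_z}P_z(r)\text{ for all }z\ne y\}.$$
By the law of large numbers, $P_y(E)\to1$. Acquire the signals of the copies of $\mathcal A$. If their likelihood ratio for y against each $z\neq y$ is at least $4e^{\nu\kappa_z}$, then with probability $1-2\xi$ stop and output a draw from $P_y(\cdot\mid E)$.

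Let $a_z$ be the probability of stopping given label z. Then $a_y\to1-2\xi$, and Markov's inequality gives $a_z\le e^{-\nu\kappa_z}/4$ for $z\ne y$. So for large ν and every z,
$$a_zP_y(\cdot\mid E)\le(1-\xi)P_z.$$
The residual distribution $P'_z=(P_z-a_zP_y(\cdot\mid E))/(1-a_z)$ therefore has all atoms at least $\xi e^{-b\nu|\mathcal B|}$.

If the procedure has not stopped, acquire cν fresh signals with matrix Z and guess the label by maximum likelihood. The rows of Z are distinct, so the confusion matrix Γ of this guess is within $e^{-\Omega(c\nu)}$ of the identity. Let $P'$ be the matrix with rows $P'_z$. For a large integer c, independent of ξ, and all large ν, the matrix $F=\Gamma^{-1}P'$ is nonnegative. Its rows sum to one. Output a draw from the row of F indexed by the guess. Given z, this draw has law $(\Gamma F)_z=P'_z$, so the overall output has law $P_z$.

On each task, the coalition first guesses the label from $\lceil\sqrt\nu\rceil$ further signals with matrix Z. It uses procedure II if the guess is y, and procedure I otherwise. It files the output on the accounts of the copies of $\mathcal B$, and files uniform noise on its other accounts.

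These reports have the law of an honest population. Hence, as $m\to\infty$, the revenue is at least $\nu\sum_z\pi_zw_z(\mathcal B)-o(1)$. The bill does not depend on m and equals
$$\nu\sum_{z\ne y}\pi_zw_z(\mathcal B)+\nu\pi_y\big(w_y(\mathcal A)+2\xi c\,w_y(Z)\big)+o(\nu).$$
Apply enforceability, divide by ν, and let $\nu\to\infty$ and then $\xi\to0$. ∎

*Proof of Theorem 5.3.* Fix y. Consider the linear span of the vectors $((K_{yz}(C))_{z\ne y},w_y(C))$ for $C\in\mathcal C$. We claim that it misses the open cone $\{(x,t):x>0,\ t<0\}$. Otherwise some rational combination, and hence some integer combination, lies in the cone. Its positive and negative parts, each with Z appended, are lists that contradict Lemma 5.4.

A separating hyperplane gives $\beta_z\ge0$ and $\beta_0\ge0$, not all zero, with $\sum_{z\neq y}\beta_zK_{yz}=\beta_0w_y$ on $\mathcal C$. Evaluating at Z shows that $\beta_0>0$. This proves the first claim.

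For the second, take the uniform prior. By Definition 2.2 with $S=\{p\}$, the honest payment of p converges to $\varphi(C^p)$. Permuting the rows of all matrices in the same way leaves the law of the reports unchanged, so φ is invariant under row permutations. Averaging $\varphi=\sum_{y\ne z}\pi_y\beta_{yz}K_{yz}$ over these permutations gives a nonnegative multiple of J. The converse follows from Theorem 3.7. ∎

## 6 CONCLUSION

We have shown that reports alone can replace the monitoring of effort in a heterogeneous crowd, even when all but two reliable agents act together. The result relies on the Dawid–Skene model. If a cheap task feature predicts the errors of honest agents, those errors are not conditionally independent and our guarantee does not apply. We also take a coalition's membership to be fixed before tasks are assigned.

Several questions remain. The workload is polynomial in 1/ε with a large degree, and we have not given an efficient algorithm for the certification test. Can both be made practical? Can a single round with a hidden, sparse assignment supervise all coalitions, and at what workload? Finally, for more than two signals, what is the exact threshold for coalitions with $L^-(S)<L(S)$?
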